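# Strong consistency of kernel density estimates for linear processes with unbounded innovation density: sharp conditions and divergence

Claude

*Autonomous unpublished manuscript*

For independent data, a kernel density estimate converges almost surely at almost every point, whatever the density, once $nb_n/\log n\to\infty$. We show that this fails for linear processes whose innovations have a density. For every bandwidth sequence and every standard non-negative kernel, there is such a process with an analytic marginal density for which the estimate is almost surely unbounded at each given point, although it converges in probability at almost every point. We then determine what restores consistency. For square summable coefficients and $nb_n/\log n\to\infty$, an innovation density in $L(\log L)^\delta$ for some $\delta>0$ gives strong consistency almost everywhere, and one in $L^{1+\delta}$ gives it at all continuity points. Both conditions are optimal among integrability conditions valid for all such coefficients and bandwidths. If $nb_n\ge(\log n)^{1+\delta}$, strong consistency almost everywhere holds for every innovation density under a logarithmic counting condition on the coefficients, whose order is also optimal.

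**Keywords:** Kernel density estimators; Linear process; Strong consistency; Maximal function; Continued fractions

## 1. Introduction

Consider the estimate

$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_{b_n}(x-X_t),\qquad K_b(v)=b^{-1}K(v/b),$$

of the marginal density $f$ of a stationary sequence $(X_t)$. Throughout, $b_n\to0$, $nb_n\to\infty$ and $\int K=1$, and $|K|$ has a bounded, integrable, even majorant that is non-increasing on $[0,\infty)$. The observations form a linear process

$$X_t=\sum_{i=0}^\infty c_i\eta_{t-i},\qquad c_0=1,\quad \sum_i c_i^2<\infty, \tag{1}$$

where the $\eta_i$ are i.i.d. with mean zero, finite variance $\sigma^2$ and density $f_1$.

Two consistency theorems, each universal in its own way, are known in this model. Devroye and Wagner [1] showed that for independent data and $nb_n/\log n\to\infty$ one has $\hat f_n(x)\to f(x)$ a.s. for almost every $x$, with no assumption on the density. Bryk and Mielniczuk [2, Theorem 1] proved strong consistency for the same bandwidths with no assumption on the coefficients beyond (1), provided $f_1$ is bounded and Lipschitz (their kernel conditions differ slightly from ours). Can one have both at once, that is, any innovation density and any coefficients?

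In this article we show that one can for convergence in probability, but not for almost sure convergence. If $K$ is non-negative and bounded away from zero near the origin, then for any bandwidths, $n^{-1/5}$ included, there is a process (1) with analytic $f$ such that $\limsup_n\hat f_n(x)=\infty$ a.s. for every $x$.

On the other hand, very little is needed to prevent this. For $nb_n/\log n\to\infty$, the Lipschitz condition can be replaced by $\int f_1(\log^+f_1)^\delta<\infty$ if convergence at almost all points is wanted, and by $\int f_1^{1+\delta}<\infty$ for convergence at all continuity points. Here $\delta>0$ is arbitrary, and over this class of bandwidths no weaker integrability condition suffices. We find a similar threshold for the coefficients when $f_1$ is unrestricted.

The positive results refine the argument of [2], which combines a martingale inequality with the ergodic theorem. The examples use coefficients that oscillate at frequencies with many good rational approximations. Both tools are described in section 2.

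Rates and limit laws for model (1) have been obtained under regularity conditions on the innovation law; see refs [3–5]. For ergodic samples with conditional densities, consistency in integral norms was studied by Györfi [6] and by Györfi and Masry [7]. Without conditional densities the kernel estimate can be inconsistent (Györfi and Lugosi [8]), and so can every other estimate (Adams and Nobel [9]). The use of approximate periodicity to defeat an estimate is familiar from such examples. They are not linear processes, however, and they fail already in norm. Here the conditional densities exist, convergence in probability holds almost everywhere, and it is almost sure convergence that is lost. The closest phenomenon in ergodic theory is the divergence, studied by Argiris and Rosenblatt [10], that can occur when the integrable supremum in Maker's theorem [11] is missing.

## 2. Projections and nearly periodic coefficients

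Let $\mathcal F_t=\sigma(\dots,\eta_{t-1},\eta_t)$, and for $k\ge1$ write

$$X_t=U_{t,k}+V_{t,k},\qquad U_{t,k}=\sum_{i<k}c_i\eta_{t-i},\qquad V_{t,k}=\mathbb E(X_t\mid\mathcal F_{t-k}).$$

Let $H_t=H(\eta_t,\dots,\eta_{t-k+1})$ be an indicator, and let $g$ be a density of the measure $\mathbb P(U_{t,k}\in\cdot\,,H_t=1)$. Put

$$\hat f_n^H(x)=\frac1n\sum_{t=1}^nK_{b_n}(x-X_t)H_t,\qquad f^H(x)=\mathbb E\,g(x-V_{0,k}).$$

Then $f^H$ is a density of $\mathbb P(X_t\in\cdot\,,H_t=1)$, and

$$\mathbb E\big(K_b(x-X_t)H_t\mid\mathcal F_{t-k}\big)=K_b\star g(x-V_{t,k}). \tag{2}$$

The case $k=1$, $H\equiv1$ is used in [2]. A larger $k$ improves the integrability of $g$, and $H$ lets us discard innovations that fall where $f_1$ is large.

In place of smoothness we use the Hardy–Littlewood maximal function $\mu^*(x)=\sup_{r>0}\mu([x-r,x+r])/(2r)$ of a finite measure or density. The following facts are classical [12]; $C$ denotes a constant that may change from line to line. First,

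$$\sup_b|K|_b\star\mu\le C\mu^*,\qquad |\{\mu^*>\lambda\}|\le C\mu(\mathbb R)/\lambda. \tag{3}$$

Next, $K_b\star g\to g$ and $|K|_b\star g\to g\int|K|$ at Lebesgue points of $g$ as $b\to0$. Finally, if $g\ge0$, $\int g\le1$ and $I$ is an interval of length 1, then

$$\int_Ig^*\le C\Big(1+\int g\log^+g\Big). \tag{4}$$

All our examples have the following form. Let $\varphi_\varepsilon$ be the $N(0,\varepsilon^2)$ density, and take

$$f_1(v)=\sum_{m\ge0}\frac{w_m}{|D_m|}\sum_{y\in D_m}\varphi_{\varepsilon_m}(v-y). \tag{5}$$

Here $D_m\subset[-m,m]$ is a finite symmetric set containing 0, $\varepsilon_0=1$, and the weights $w_m>0$ sum to 1. Given integers $M_1=1$ and $M_{m+1}\ge M_m+N_m$, let $c_0=1$ and

$$c_i=\begin{cases}s_m(2/N_m)^{1/2}\cos(2\pi\alpha_mi+1),&M_m\le i<M_m+N_m,\\ \varepsilon_m^2e^{-i},&M_m+N_m\le i<M_{m+1}.\end{cases} \tag{6}$$

We call the first range the $m$th block. The second range is empty except in the proof of Theorem 4(b).

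Informally, the $m$th block adds to $X_t$ a wave of frequency $\alpha_m$ whose random amplitude and phase hardly change over the sample. If $\alpha_m$ is close to a fraction with denominator $p$, the wave visits only about $p$ places, and the peaks of $f_1$ produce clusters of observations. A given $x$ is rarely near a cluster. However, each convergent of $\alpha_m$ gives $x$ another, almost independent, chance at a larger sample size.

## 3. Consistency and divergence of kernel density estimates

Theorem 1 allows all coefficients, and Theorem 2 allows all innovation densities. Theorem 3 shows that one cannot allow both, and Theorem 4 shows that the conditions are sharp.

**THEOREM 1** *Let $(X_t)$ be any process (1).*

*(a) $\hat f_n(x)\to f(x)$ in probability for almost every $x$.*

*(b) If $nb_n/\log n\to\infty$ and $\int f_1(\log^+f_1)^\delta<\infty$ for some $\delta>0$, then $\hat f_n(x)\to f(x)$ a.s. for almost every $x$.*

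*(c) If $nb_n/\log n\to\infty$ and $\int f_1^{1+\delta}<\infty$ for some $\delta>0$, then $\hat f_n(x)\to f(x)$ a.s. at every Lebesgue point of $f$, in particular at every continuity point.*

Define

$$\nu(T)=\#\{0\le i\le T:\ |c_i|\ge e^{-T}\}.$$

**THEOREM 2** *Assume that $\liminf_{T\to\infty}\nu(T)/\log T>0$, and that $nb_n\ge(\log n)^{1+\delta}$ for some $\delta>0$ and all large $n$. Then, for every innovation density, $\hat f_n(x)\to f(x)$ a.s. for almost every $x$.*

For regularly varying or geometric coefficients $\nu(T)$ grows linearly, so Theorem 2 applies to them.

In the next two theorems we assume that, for some $\kappa\in(0,1]$,

$$K\ge0\ \text{ on }\mathbb R,\qquad K\ge\kappa\ \text{ on }[-\kappa,\kappa]. \tag{7}$$

**THEOREM 3** *Assume (7). For every bandwidth sequence there is a process (1) whose marginal density is bounded and real analytic, and for which*

$$\limsup_{n\to\infty}\hat f_n(x)=\infty\quad\text{a.s., for every }x\in\mathbb R.$$

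**THEOREM 4** *Assume (7). Let $a>0$ and let $\Phi:[0,\infty)\to[1,\infty)$ be non-decreasing.*

*(a) If $nb_n\le(\log n)^a$ for large $n$ and $\liminf_{t\to\infty}\log\Phi(t)/\log\log t=0$, then the process in Theorem 3 can be chosen with $\int f_1\Phi(f_1)<\infty$.*

*(b) If $nb_n\le(\log n)^a$ for large $n$ and $\Phi(T)=o(\log T)$, then the process in Theorem 3 can be chosen with $\nu(T)\ge\Phi(T)$ for all large $T$.*

*(c) If $b_n\le n^{-a}$ for large $n$ and $\liminf_{t\to\infty}\log\Phi(t)/\log t=0$, then there is a process (1) such that $f_1$ is symmetric and unimodal, $\int f_1\Phi(f_1)<\infty$, $f$ is bounded and uniformly continuous, and $\limsup_n\hat f_n(0)=\infty$ a.s.*

Thus, under (7), we know exactly when the condition $\int f_1\Phi(f_1)<\infty$ ensures strong consistency for all coefficients and all bandwidths with $nb_n/\log n\to\infty$. It does so almost everywhere if and only if $\Phi(t)\ge(\log t)^\delta$ for some $\delta>0$ and all large $t$. It does so at all continuity points if and only if $\Phi(t)\ge t^\delta$ for some $\delta>0$ and all large $t$.

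The second threshold is sharp already for $b_n=n^{-1/5}$. Sharpness of the first, and of the condition in Theorem 2, is proved for small bandwidths such as $(\log n)^2/n$. For $b_n=n^{-1/5}$, Theorem 3 shows that convergence almost everywhere needs some condition, but we do not determine the weakest one.

## 4. Proofs

Theorems 1 and 2 rest on Lemma 1. Lemma 2 is the Diophantine step of the construction, and Lemmas 3 and 4 give the properties of the processes (5)–(6).

**LEMMA 1** *In the notation of section 2, suppose that*

$$\mathbb E\,g^*(x-V_{0,k})<\infty\quad\text{and}\quad x-V_{0,k}\text{ is a.s. a Lebesgue point of }g. \tag{8}$$

*Then $\hat f_n^H(x)\to f^H(x)$ in probability, and a.s. if $nb_n/\log n\to\infty$. If $\int g\log^+g<\infty$, then (8) holds for almost every $x$.*

Let $\langle v\rangle$ be the distance from $v$ to the nearest integer.

**LEMMA 2** *Let $0<\gamma\le1/3$ and $R\ge3/\gamma$. Let $p_1,\dots,p_{R+1}$ be the denominators of consecutive convergents of $\alpha$, with $p_{l+1}\ge2p_l$, and let $\theta$ be uniform modulo 1. With probability at least $1/2$ there are $l\le R$ and a residue class modulo $p_l$ such that $\langle\theta+\alpha t\rangle\le2\gamma/p_l$ for all $t$ in that class with $1\le t\le\gamma p_{l+1}$.*

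For the processes (5)–(6) and $m\ge1$, put

$$W_m=(w_m/|D_m|)^{M_m},\qquad\gamma_m=\frac{W_m}{3ms_m},\qquad R_m=\lceil3/\gamma_m\rceil.$$

We impose two conditions for each $m\ge1$.

**(A1)** $w_1\le1/10$, $\ w_{m+1}\le w_m/10$, $\ s_1\le1/2$, $\ s_{m+1}\le\varepsilon_m^2$, and $W_m\le s_m$.

**(A2)** There are positive integers $n_0=M_m,n_1,\dots,n_{R_m}$ with $n_{R_m}\le1/\varepsilon_m$ and

$$n_lb_{n_l}\ge1000/\kappa,\qquad n_{l-1}b_{n_l}\le s_m\gamma_m^2\qquad(1\le l\le R_m).$$

These conditions imply $\gamma_m\le1/3$ and

$$\varepsilon_m\le s_m\gamma_m^2/1000, \tag{9}$$

so $s_{m+1}\le s_m/2$ and $\varepsilon_m\downarrow0$. They also give $w_0\ge8/9$ and $\sigma^2\in[1/2,2]$, and they bound $\mathbb E|\eta_0|^3$ by an absolute constant.

**LEMMA 3** *Assume (7), (A1) and (A2). There are an absolute constant $C_0\ge2$ and rationals $\alpha_m\in(0,1/4]$ with denominators $q_m\le60\varepsilon_m^{-2}$ that have the following property. If each $N_m$ is a multiple of $q_m$ and $N_m\ge C_0\varepsilon_m^{-6}$, then $\limsup_n\hat f_n(x)=\infty$ a.s. for every $x$ such that $\operatorname{dist}(x,D_m)\le s_m$ for infinitely many $m$. Of the parameters of the process, $\alpha_m$ depends only on $M_m,w_m,D_m,s_m,\varepsilon_m$.*

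**LEMMA 4** *For a process as in Lemma 3 and $\Phi$ as in Theorem 4,*

$$\int f_1\Phi(f_1)\le\Phi(1)+4\sum_{m\ge1}w_m\Phi(1/\varepsilon_m). \tag{10}$$

*If $s_{m+1}=\varepsilon_m^2$ for all $m\ge 1$, then $f$ is bounded and real analytic.*

*Proof of Theorem 1.* (a) Take $k=1$ and $H_t=I\{f_1(\eta_t)\le\lambda\}$ with $\lambda\in\mathbb N$. Then $g$ is bounded, so by Lemma 1, $\hat f_n^H(x)\to f^H(x)$ in probability for almost every $x$. Also, for almost every $x$,

$$\mathbb E|\hat f_n(x)-\hat f_n^H(x)|\le|K|_{b_n}\star(f-f^H)(x)\longrightarrow(f-f^H)(x)\int|K|.$$

Since $f^H\uparrow f$ almost everywhere as $\lambda\to\infty$, the claim follows.

(b) Put $\omega(\lambda)=\mathbb P(f_1(\eta_0)>\lambda)$, so that $\omega(\lambda)\le C(\log\lambda)^{-\delta}$ for $\lambda\ge2$. Take $H\equiv1$. If only finitely many $c_i$ are non-zero, choose $k$ with $V_{t,k}=0$. Then $g=f$, and (8) holds at every Lebesgue point of $f$. This settles both (b) and (c) for finite moving averages.

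Otherwise choose $k$ so that exactly $r>1/\delta$ of $c_0,\dots,c_{k-1}$ are non-zero. For each of these indices $i$, the measure $\mathbb P(U_{t,k}\in\cdot\,,f_1(\eta_{t-i})\le\lambda)$ has density at most $\lambda/|c_i|$. The event that $f_1(\eta_{t-i})>\lambda$ for all $r$ indices has probability $\omega(\lambda)^r$. Hence, with $A$ the sum of the numbers $1/|c_i|$ over these indices,

$$\int(g-A\lambda)^+\le\omega(\lambda)^r\le C(\log\lambda)^{-r\delta}.$$

Integrating against $d\lambda/\lambda$ over $[2,\infty)$ gives $\int g\log^+g<\infty$, and Lemma 1 applies.

(c) By the Hausdorff–Young inequality, the characteristic function $\psi$ of $\eta_0$ lies in $L^r$ for some integer $r$. Choose $k$ so that $r$ of $c_0,\dots,c_{k-1}$ are non-zero. By the Hölder inequality $\prod_{i<k}\psi(c_iu)$ is integrable, so $g$ can be taken bounded and continuous. Thus (8) holds for every $x$. The limit $f^H$ is a continuous version of $f$, and it agrees with any version at that version's Lebesgue points. ∎

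*Proof of Theorem 2.* Choose an integer $d\ge2$ with $\nu(d^j)\ge j$ for all $j\ge1$. There are then distinct indices $i_j\le d^j$ with $|c_{i_j}|\ge\exp(-d^j)$. Put $A=\delta/(2\log d)$ and $j_n=\lceil A\log\log n\rceil$. Fix $\lambda\ge1$ so large that $\omega=\omega(\lambda)<\min(1/d,e^{-2/A})$, and let

$$J_t=\min\{j\ge1:\ f_1(\eta_{t-i_j})\le\lambda\}.$$

Let $g_j$ and $f^{(j)}$ be the functions $g$ and $f^H$ for $k=k_j:=d^j+1$ and $H_t=I\{J_t=j\}$. Then $\sum_jf^{(j)}=f$ almost everywhere, $\int g_j\le\omega^{j-1}$, and $g_j\le\omega^{j-1}\lambda\exp(d^j)$. After rescaling $g_j$, inequality (4) gives

$$\int_Ig_j^*\le C\omega^{j-1}(1+\log\lambda+d^j)$$

for every unit interval $I$. This is summable in $j$, so for almost every $x$,

$$\sum_j\mathbb E\,g_j^*(x-V_{0,k_j})<\infty. \tag{11}$$

Fix $h\in\mathbb N$, and split $\hat f_n(x)$ into three parts according as $J_t\le h$, $h<J_t\le j_n$, or $J_t>j_n$. By Lemma 1, the first part converges a.s. to $\sum_{j\le h}f^{(j)}(x)$ for almost every $x$.

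For the second part, let $\xi_t=|K((x-X_t)/b_n)|\,I\{J_t=j\}/\sup|K|$. Since $0\le\xi_t\le1$, we have $\mathbb E(e^{\xi_t}\mid\mathcal F_{t-k_j})\le\exp(2\mathbb E(\xi_t\mid\mathcal F_{t-k_j}))$. With sums taken over the $t\le n$ in one residue class modulo $k_j$, it follows that

$$\mathbb P\Big(\sum\xi_t>2\sum\mathbb E(\xi_t\mid\mathcal F_{t-k_j})+3\log n\Big)\le n^{-3}.$$

For $j\le j_n$ there are $O((\log n)^{\delta/2})$ classes in all. By the Borel–Cantelli lemma, (2) and (3), a.s. for large $n$ the second part is bounded in absolute value by

$$\frac Cn\sum_{t=1}^n\sum_{j>h}g_j^*(x-V_{t,k_j})+\frac{C(\log n)^{1+\delta/2}}{nb_n}.$$

By the ergodic theorem, this converges to $C$ times the tail $j>h$ of series (11).

For $2^r\le n<2^{r+1}$, the third part is bounded in absolute value by $C\mu_r^*(x)$, where $\mu_r$ puts mass $2^{-r}$ at each $X_t$ with $1\le t<2^{r+1}$ and $J_t>j_{2^r}$. We have $\mathbb E\mu_r(\mathbb R)\le2\omega^{j_{2^r}}\le Cr^{-2}$. By (3),

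$$\sum_r\int\mathbb P(\mu_r^*(x)>\epsilon)\,dx<\infty\qquad\text{for each }\epsilon>0.$$

Hence the third part tends to 0 a.s. for almost every $x$. Now let $h\to\infty$. ∎

*Proof of Lemma 1.* Let $\tilde f_n(x)=n^{-1}\sum_{t\le n}K_{b_n}\star g(x-V_{t,k})$ and $\Delta_r=\sup_{n\ge r}|K_{b_n}\star g-g|$. At Lebesgue points, $g\le g^*$, $\Delta_r\le Cg^*$ and $\Delta_r\downarrow0$. As in Maker [11], the ergodic theorem gives

$$\limsup_n|\tilde f_n(x)-f^H(x)|\le\mathbb E\Delta_r(x-V_{0,k})\quad\text{a.s.}$$

By (8), the right-hand side tends to 0 as $r\to\infty$.

Now let $\xi_t=K((x-X_t)/b_n)H_t$. Along each residue class modulo $k$, the variables $\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-k})$ are martingale differences bounded by $B=2\sup|K|$. Their conditional variances are at most $Cb_ng^*(x-V_{t,k})$. By the ergodic theorem, $G=\sup_nn^{-1}\sum_{t\le n}g^*(x-V_{t,k})$ is a.s. finite.

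The Freedman inequality [13] states that such a martingale exceeds $y$ in absolute value, while its conditional variances sum to at most $v$, with probability at most $2\exp(-y^2/(2v+2By))$. Thus, for all $\epsilon,A>0$, there is $c>0$ with

$$\mathbb P\big(|\hat f_n^H(x)-\tilde f_n(x)|>\epsilon,\ G\le A\big)\le2k\,e^{-cnb_n}.$$

Both convergence statements follow. The last assertion follows from (4) and the Fubini theorem. ∎

*Proof of Lemma 2.* The event $E_l=\{\langle p_l\theta\rangle\le\gamma\}$ consists of $p_l$ arcs of length $2\gamma/p_l$. An arc of length $z$ meets $E_{l'}$ in measure at most $2\gamma(z+1/p_{l'})$. For $l<l'$ it follows that

$$\mathbb P(E_l\cap E_{l'})\le4\gamma^2+2\gamma\,2^{l-l'}.$$

The number of events among $E_1,\dots,E_R$ that occur therefore has mean $2\gamma R$ and variance at most $6\gamma R$. By the Chebyshev inequality, it is zero with probability at most $3/(2\gamma R)\le1/2$.

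Let $u_l/p_l$ be the $l$th convergent. It is in lowest terms, and $|\alpha-u_l/p_l|\le1/(p_lp_{l+1})$. On $E_l$ there is a residue class of $t$ modulo $p_l$ for which $\langle\theta+tu_l/p_l\rangle\le\gamma/p_l$. For $1\le t\le\gamma p_{l+1}$, replacing $u_l/p_l$ by $\alpha$ adds at most $\gamma/p_l$. ∎

*Proof of Lemma 3.* We fix $m$ and drop it from subscripts.

*Choice of $\alpha$.* Put $B_l=30s\gamma/(\kappa b_{n_l})$ for $l\le R$, and $B_{R+1}=30n_R/\gamma$. By (A2),

$$B_l\ge\frac{30n_{l-1}}\gamma\quad(l\le R+1),\qquad 2B_l=\frac{20W}{m\kappa b_{n_l}}\le n_l\quad(l\le R). \tag{12}$$

In particular, the $n_l$ increase. Let $\alpha=[0;h_1,\dots,h_{R+1}]$, so that $p_{-1}=0$, $p_0=1$ and $p_l=h_lp_{l-1}+p_{l-2}$. Choose the $h_l$ successively so that $p_l\in[B_l,2B_l]$. This is possible because, inductively, $p_{l-1}\le n_{l-1}\le B_l/90$. For $1\le l\le R$ we obtain

$$90M\le p_l\le n_l\le\gamma p_{l+1}.$$

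Moreover $\alpha\le1/p_1\le1/4$, and $q=p_{R+1}\le60\varepsilon^{-2}$ by (9).

Since $q\mid N$ and $2\alpha\notin\mathbb Z$, the numbers $e^{4\pi\mathrm i\alpha j}$ sum to zero over the block. Hence the squares of the coefficients in the block sum to $s^2$. This holds for every block, so

$$\sum_ic_i^2\le2,\qquad\sum_{i\ge M+N}c_i^2\le2\varepsilon^4. \tag{13}$$

*Approximation by a wave.* We have $X_t=U_{t,M}+s\operatorname{Re}(\zeta_te^{2\pi\mathrm i\alpha t})+V_{t,M+N}$, where

$$\zeta_t=(2/N)^{1/2}\sum_{j=M-t}^{M+N-1-t}e^{\mathrm i(2\pi\alpha j+1)}\eta_{-j}.$$

Here $\mathbb E|\zeta_t-\zeta_0|^2\le8t/N$ and $\mathbb EV_{t,M+N}^2\le4\varepsilon^4$. Since $n_R\le1/\varepsilon$,

$$\mathbb P\Big(\max_{1\le t\le n_R}|\zeta_t-\zeta_0|>\frac\varepsilon2\Big)\le\frac{32}{N\varepsilon^4},\qquad\mathbb P\Big(\max_{1\le t\le n_R}|V_{t,M+N}|>\varepsilon\Big)\le4\varepsilon\le\frac1{250}.$$

We use the Yurinskii coupling [14, Chapter 10]. It states that a sum of independent centred vectors $\xi_j\in\mathbb R^2$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $\rho$ with probability at most $C\beta(1+|\log\beta|)$. Here $\beta=\rho^{-3}\sum\mathbb E|\xi_j|^3$ and $C$ is absolute.

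As a vector in $\mathbb R^2$, $\zeta_0$ has covariance $\sigma^2I$. For $\rho=\varepsilon/2$ we get $\beta\le CN^{-1/2}\varepsilon^{-3}\le CC_0^{-1/2}$. Let $\zeta$ be the resulting Gaussian variable, constructed from $\zeta_0$ and independent randomization. As $\zeta_0$ is $\mathcal F_{-M}$-measurable, $\zeta$ is independent of $(U_{t,M})_{t\ge1}$. For a sufficiently large absolute $C_0$, outside an event of probability at most $1/30$,

$$|X_t-U_{t,M}-s\operatorname{Re}(\zeta e^{2\pi\mathrm i\alpha t})|\le2\varepsilon\qquad(1\le t\le n_R). \tag{14}$$

*A cluster at $x$.* Let $y\in D_m$ satisfy $|x-y|\le s$. Since $\sigma^2\in[1/2,2]$,

$$\mathbb P(1\le|\zeta|\le2)=e^{-1/(2\sigma^2)}-e^{-2/\sigma^2}\ge1/3.$$

Given such a value of $|\zeta|$, choose $\theta_0$ with $s|\zeta|\cos2\pi\theta_0=x-y$. Then $\theta=(\arg\zeta)/(2\pi)-\theta_0$ is conditionally uniform modulo 1. By Lemma 2, with overall probability at least $1/6$ there are $l\le R$ and a residue class modulo $p_l$, both determined by $\zeta$, such that

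$$|s\operatorname{Re}(\zeta e^{2\pi\mathrm i\alpha t})-(x-y)|\le\frac{8\pi s\gamma}{p_l}\le\frac{8\pi}{30}\kappa b_{n_l} \tag{15}$$

for all $t\in[1,n_l]$ in the class. There are at least $n_l/(2p_l)$ such $t$.

With probability $W$, the innovation $\eta_t$ comes from the component $N(y,\varepsilon^2)$ of (5) and $\eta_{t-1},\dots,\eta_{t-M+1}$ all come from $N(0,\varepsilon^2)$. By (13) and the Chebyshev inequality, $\mathbb P(|U_{t,M}-y|\le2\varepsilon)\ge W/2$.

These events are independent along the class, because $p_l\ge M$, and they are independent of $\zeta$. Given $\zeta$, the number of them that occur is binomial, and by (12) its mean is at least

$$\frac{Wn_l}{4p_l}\ge\frac{m\kappa\,n_lb_{n_l}}{80}\ge12.$$

By the Chebyshev inequality, it is at least half its mean with conditional probability at least $1/2$.

We have $\varepsilon\le1/n_l\le\kappa b_{n_l}/1000$. So (14), (15) and $|U_{t,M}-y|\le2\varepsilon$ together imply $|X_t-x|\le\kappa b_{n_l}$. By (7),

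$$\mathbb P\Big(\sup_n\hat f_n(x)\ge\frac{m\kappa^2}{160}\Big)\ge\frac1{12}-\frac1{30}=\frac1{20}.$$

This holds for infinitely many $m$, so $\limsup_n\hat f_n(x)=\infty$ with probability at least $1/20$. Shifting the sample by one step changes $\hat f_n(x)$ by $O(1/(nb_n))$. The event is therefore shift invariant, and by ergodicity it has probability 1. ∎

*Proof of Lemma 4.* The terms of (5) with index less than $m$ sum to at most $1/(2\varepsilon_{m-1})$. On the set $\{f_1>1/\varepsilon_{m-1}\}$, the density $f_1$ is thus at most twice the sum of the remaining terms, and its integral over that set is at most $4w_m$. Splitting $\int f_1\Phi(f_1)$ over $\{f_1\le1\}$ and the sets $\{1/\varepsilon_{m-1}<f_1\le1/\varepsilon_m\}$ gives (10).

Next,

$$|\psi(v)|\le1-w_0(1-e^{-v^2/2})\le\exp(-\min(v^2,1)/3).$$

In the $m$th block $c_i^2\le2s_m^2/N_m$, so $\min(u^2c_i^2,1)\ge c_i^2\min(u^2,N_m/(2s_m^2))$. Summing over the block, we get

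$$|\mathbb Ee^{\mathrm iuX_0}|\le\exp\big(-\tfrac13\min(u^2s_m^2,N_m/2)\big).$$

If $s_{m+1}=\varepsilon_m^2$, then $N_m/2\ge s_{m+1}^{-2}$, and the bound is at most $e^{-|u|/3}$ for $s_m^{-2}\le|u|\le s_{m+1}^{-2}$. The characteristic function of $X_0$ thus decays exponentially, which proves the second claim. ∎

*Proof of Theorem 3.* Take

$$s_1=1/2,\qquad s_{m+1}=\varepsilon_m^2,\qquad D_m=s_m\mathbb Z\cap[-m,m], \tag{16}$$

and $M_{m+1}=M_m+N_m$. At stage $m$, the quantities $M_m$, $s_m$ and $D_m$ are already known. Choose $w_m$ small enough for (A1). Since $b_n\to0$ and $nb_n\to\infty$, we can then choose $n_1,\dots,n_{R_m}$ successively to satisfy the inequalities in (A2). Put $\varepsilon_m=1/n_{R_m}$, and take $\alpha_m$ and $N_m$ as in Lemma 3. Every $x$ satisfies $\operatorname{dist}(x,D_m)\le s_m$ once $m\ge|x|$, so Lemmas 3 and 4 give the result. ∎

*Proof of Theorem 4.* In (a) and (b) we keep (16). We first show that, for fixed $m$ and $s_m$, condition (A2) holds with

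$$\varepsilon_m=\exp(-W_m^{-2}) \tag{17}$$

as soon as $W=W_m$ is small enough. Let $Q=\lceil W^{-a-3}\rceil$ and $n_l=M_mQ^l$. We have $M_m\le\log(1/W)$ and $R_m=O(1/W)$, so

$$\log n_{R_m}=O\big(W^{-1}\log(1/W)\big)=o(W^{-2})\qquad\text{as }W\to0.$$

Furthermore $n_{l-1}b_{n_l}\le(\log n_{R_m})^a/Q=o(W^2)$, whereas $s_m\gamma_m^2$ is a fixed multiple of $W^2$. Finally $\min_{l\ge1}n_lb_{n_l}\to\infty$. This proves (A2).

(a) Let $M_{m+1}=M_m+N_m$ and use (17). With $t=1/\varepsilon_m$,

$$w_m\Phi(1/\varepsilon_m)=|D_m|(\log t)^{-1/(2M_m)}\Phi(t).$$

By assumption, this is at most $2^{-m}$ for some arbitrarily large $t$, that is, for some arbitrarily small $w_m$. Choose such a $w_m$, small enough for (A1) and (A2), and apply (10).

(b) Use (17), take $w_1$ small, put $w_{m+1}=w_m/10$, and let $N_m$ be the smallest value allowed by Lemma 3. We now make $W_{m+1}$ small by taking $M_{m+1}\ge2M_m+N_m$ large. This choice does not affect $s_{m+1}$ or $D_{m+1}$.

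Since $0<\alpha_m\le1/4$, one of any two consecutive indices in the $m$th block satisfies

$$|\cos(2\pi\alpha_mi+1)|\ge\sin\pi\alpha_m\ge2/q_m.$$

We have $s_m\ge\varepsilon_m$, $q_m\le60\varepsilon_m^{-2}$ and $N_m\le(C_0+60)\varepsilon_m^{-6}$. For such an index, therefore, $|c_i|\ge\varepsilon_m^6/C\ge\varepsilon_m^7$, provided $W_m$ is small enough.

Put $T_m=7\log(1/\varepsilon_m)=7W_m^{-2}$, and let $T\ge T_m$. The indices just described that do not exceed $T$ are counted by $\nu(T)$. So are all indices $i\le T/2$ in the second range of (6) at stage $m$. As $M_m\le T/4$,

$$\nu(T)\ge\min(T/8,\,M_{m+1}/4)-1\qquad(T\ge T_m).$$

Now $\log T_{m+1}=\log7+2M_{m+1}\log(|D_{m+1}|/w_{m+1})$, so $\Phi(T_{m+1})=o(M_{m+1})$ as $M_{m+1}\to\infty$. Choose $M_{m+1}$ so large that $M_{m+1}/4-1\ge\Phi(T_{m+1})$. Then $\nu(T)\ge\min(T/8-1,\Phi(T))$ on each interval $[T_m,T_{m+1}]$, and hence $\nu(T)\ge\Phi(T)$ for all large $T$.

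(c) Take $D_m=\{0\}$, $M_{m+1}=M_m+N_m$ and $s_m=2^mW_m=2^mw_m^{M_m}$. Then $f_1$ is symmetric and unimodal, and $\gamma_m$ and $R_m$ do not depend on $w_m$. Put

$$n_l=\big\lceil\big(n_{l-1}/(s_m\gamma_m^2)\big)^{1/a}\big\rceil.$$

For small $w_m$ these integers satisfy the inequalities in (A2), and $n_{R_m}\le w_m^{-A}$ with $A$ independent of $w_m$. Set $\varepsilon_m=w_m^A$. By the assumption on $\Phi$, there are arbitrarily small $w_m$ with $w_m\Phi(w_m^{-A})\le2^{-m}$. Choose one that satisfies (A1), (A2) and, if $m\ge2$, also $w_m\le w_{m-1}/(10M_{m-1})$. Lemma 3 gives divergence at 0, and (10) gives $\int f_1\Phi(f_1)<\infty$. It remains to choose the $N_m$ so that $f$ is bounded and uniformly continuous.

Let $\ell_i$ be the index of the component of (5) from which $\eta_{-i}$ is drawn. Given these indices, $X_0$ is $N(0,S)$ with $S=\sum_ic_i^2\varepsilon_{\ell_i}^2$. It suffices to show that $\mathbb ES^{-1/2}<\infty$, since the characteristic function $\mathbb Ee^{-u^2S/2}$ is then integrable.

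The events $G_m=\{\ell_i\ge m\text{ for all }i<M_m\}$ decrease to a null set, and

$$\mathbb P(G_m)=\Big(\sum_{j\ge m}w_j\Big)^{M_m}\le eW_m.$$

Outside $G_1$ we have $S\ge1$. The cosines in the $m$th block take finitely many values, and none is zero because $\pi$ is irrational. Hence, outside $G_{m+1}$,

$$S\ge\varepsilon_m^2\min_{i<M_{m+1}}c_i^2\ge\frac1{C_m^2N_m},$$

where $C_m$ depends neither on $N_m$ nor on later stages.

Apply the Hoeffding inequality to the sum of $c_i^2I\{\ell_i=0\}$ over the $m$th block. Its mean is at least $8s_m^2/9$, and $\sum c_i^4\le2s_m^4/N_m$ over the block, so $\mathbb P(S<s_m^2/2)\le e^{-N_m/7}$. Consequently

$$\mathbb E\big(S^{-1/2};\,G_m\setminus G_{m+1}\big)\le\frac{\sqrt2\,eW_m}{s_m}+C_mN_m^{1/2}e^{-N_m/7}\le5\cdot2^{-m}$$

if $N_m$ is large enough. Summing over $m$ completes the proof. ∎
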